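\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Clients Agree: The Optimal Utility-Privacy Trade-off of\\ Federated Learning under Bounded Dissimilarity Is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
User-level differential privacy protects the clients of a federated system at a cost in accuracy. For $N$ clients with smooth, strongly convex, $B$-locally dissimilar losses, the analysis of FedCEO bounds the product of the utility loss and the privacy budget by $O(\sqrt d/N)$, where $d$ is the input dimension. We show that the true trade-off is exponential, and we determine the exponent. For a model with $D$ parameters and $\rho$-concentrated privacy, the optimal utility loss is $\exp(-\Theta(\rho N^2/(B^4D)))$ when only aggregates are revealed, and $\exp(-\Theta(\rho N/(B^4D)))$ when the server reads every upload. Our algorithm, \textbf{FedZoom}, attains these rates in expectation for convex losses, without smoothness, strong convexity or any condition number. We also determine the rates under pure privacy and when the dissimilarity bound holds up to an additive error. The upper and lower bounds differ only in absolute constants, in front and in the exponent, and the local lower bound allows full interaction.
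\end{abstract}

\section{Introduction}
In differentially private federated learning, clients bound the norm of their updates and Gaussian noise hides each contribution \cite{mcmahan}. The basic question is how small the utility loss $\epsilon_u$ can be at a privacy budget $\epsilon_p$. For their method FedCEO, Li et al.\ \cite[Theorem 4.3 and Corollary 4.6]{fedceo} state the bound
\begin{equation}\label{eq:old}
\epsilon_u\cdot\epsilon_p\le \hat c\,\sqrt d/N .
\end{equation}
Their model has $D=dh$ parameters, and $\hat c$ includes a factor $\sqrt{hT\log(1/\delta)}$ for $T$ rounds. The local losses $f_k$ are assumed to be Lipschitz, smooth, strongly convex and $B$-locally dissimilar. The last condition says that $\frac1N\sum_k\|\nabla f_k\|^2\le B^2\|\nabla f\|^2$, where $f$ is the average loss.

The dissimilarity condition makes clients agree wherever the global gradient is small. Because of this agreement, each improvement of the accuracy by a constant factor can be bought with a fixed amount of privacy. Two obstacles arise in turning this observation into an optimal rate. First, gradient methods pay for the condition number at every improvement. We avoid this by having clients report subgradients of a Lipschitz extension of their losses. Second, on a fixed budget each improvement fails with constant probability, and a search region that only shrinks cannot recover from a failure. Our server therefore zooms out whenever the iterate moves too far.

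\textbf{Contributions.}
\begin{enumerate}
\item We propose \textbf{FedZoom}, which uses the same client sampling and Gaussian uploads as FedCEO. With smoothness and strong convexity removed from the hypotheses, it replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\epsilon_u\le c_1LR\,\exp\Big(-\frac{c\,N^2\epsilon_p^2}{B^4D\log(1/\delta)}\Big).
\end{equation}
Here $L$ is the Lipschitz constant of $f$, $R$ bounds the norm of a minimizer, and $c,c_1$ are absolute constants. Against a server that reads every upload, \eqref{eq:new} holds with $N$ in place of $N^2$.
\item We extend the bound to pure privacy, to every moment $q\ge2$, and to dissimilarity with an additive error $\zeta$ (Corollary~\ref{cor:main}). We prove matching lower bounds under local concentrated, central concentrated and pure privacy, with no logarithmic gaps (Theorem~\ref{thm:lower}).
\item As a complement, we show that a fully trusted server can use the parameter $\delta$ to remove the dimension altogether. For $\zeta=0$ and small $\delta$, zero utility loss becomes possible at $N=\Theta(B^2\log(1/\delta)/\epsilon_p)$ clients (Proposition~\ref{prop:zero}). That mechanism is not efficient.
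\end{enumerate}

\subsection{Related Work}
The dissimilarity condition was used for FedProx \cite{fedprox}. It is also known as strong growth \cite{schmidt}, and its additive form appears in \cite{scaffold}. Private federated methods have been analyzed under heterogeneity bounds for smooth losses \cite{noble,das}. For Lipschitz losses the optimal rates are known with a trusted server \cite{bst} and without one \cite{lr,gao}. All of these rates are polynomial in $N$. The results of \cite{jain,centaur}, with which FedCEO is compared, concern the different problem of learning a shared representation.

The closest result is due to Asi, Chadha, Cheng and Duchi \cite{acc}. They consider $H$-smooth losses with a common minimizer whose average has quadratic growth $\mu$. The privacy term of their $(\epsilon,\delta)$ bound is $\exp(-\widetilde\Theta(\mu N\epsilon/(H\sqrt{D\log(1/\delta)})))$. For expected error $\alpha$, their sample size also contains either a power of $1/\alpha$ or a factor $\log^2(1/\alpha)$. They prove that $\Omega(D\log(1/\alpha)/\epsilon)$ samples are necessary under pure privacy, and that a common minimizer alone does not improve the private rate. Their upper bounds concern population risk, whereas we follow \cite{fedceo} and study the empirical objective. For that objective their hypotheses are a special case of ours, and we square their exponent (Section~\ref{sec:tradeoff}). For mean estimation, geometric shrinking of a confidence ball under concentrated privacy appears in CoinPress \cite{coinpress}.

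Our term in $\zeta$ has the form familiar from heavy-tailed private optimization \cite{lrheavy,alt,lowypure,lowyuser}. Those works bound moments of the Lipschitz constants over the whole domain. The parameter $\zeta$ can be zero while these moments are arbitrarily large.

We build on several known ideas. Lipschitz extensions replace clipping in \cite{acc,lowypure}, and private localization is developed in \cite{fkt,ald}. Undoing mistakes by backtracking comes from noisy binary search \cite{feige,kk} and from trust-region methods with random models \cite{bsv}. Our lower bounds combine rare informative clients \cite{bd} with information bounds for private protocols \cite{bs,djw,dr,joseph}. Proposition~\ref{prop:zero} uses stability-based release \cite{dl,st}. The new ingredients are Theorem~\ref{thm:compare} and Proposition~\ref{prop:stage}, which turn dissimilarity into a contraction without using curvature.

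\section{Preliminaries}
\subsection{Federated Learning}
Client $k\in\{1,\dots,N\}$ holds a convex loss $f_k:\R^D\to\R$, and the goal is to minimize $f=\frac1N\sum_kf_k$. Norms of vectors are Euclidean, and $\W=\{w:\|w\|\le2R\}$.

\begin{assumption}[Global loss]\label{as:f}
The function $f$ attains its minimum $f^*$ over $\R^D$ at some $w^*$ with $\|w^*\|\le R$, and $f$ is $L$-Lipschitz on $\W$. For some $\mu\ge0$, we have $f(w)-f^*\ge\frac\mu2\dist(w,\W^*)^2$ on $\W$, where $\W^*$ is the set of minimizers in $\W$.
\end{assumption}
The value $\mu=0$ is allowed, and then the last requirement is empty. Fix $q\in[2,\infty]$ and let $\gamma=q/(q-1)\in[1,2]$. Write $\|(g_k)\|_q=(\frac1N\sum_k\|g_k\|^q)^{1/q}$. For $q=\infty$ this is the maximum, and $\gamma=1$.

\begin{assumption}[$(\zeta,B)$-dissimilarity]\label{as:B}
Let $\zeta\ge0$ and $B\ge1$. For every $w\in\W$ and $g\in\partial f(w)$ there are $g_k\in\partial f_k(w)$ with average $g$ and $\|(g_k)\|_q\le\zeta+B\|g\|$.
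\end{assumption}
For differentiable losses, the case $\zeta=0$, $q=2$ is the $B$-local dissimilarity of \cite{fedceo}. No function is both Lipschitz and strongly convex on all of $\R^D$, so we read their Lipschitz hypothesis on $\W$. Their hypotheses then imply ours. Ours also allow problems in which no single client can identify a minimizer of $f$.

\subsection{Differential Privacy}
Two tuples of convex losses are \emph{adjacent} if they differ in one client. Privacy is required for all such tuples, whether or not they satisfy the assumptions above. Let $\mathrm D_\alpha$ denote the R\'enyi divergence.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon_p,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^{\epsilon_p}\Pr[\mathcal M(X')\in S]+\delta$ for all adjacent $X,X'$ and all events $S$. It is \emph{pure} $\epsilon_p$-DP if $\delta=0$. It is $\rho$-zCDP \cite{bs} if $\mathrm D_\alpha(\mathcal M(X)\|\mathcal M(X'))\le\alpha\rho$ for all adjacent $X,X'$ and all $\alpha>1$.
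\end{definition}
Throughout, $\epsilon_p,\rho\le1$ and $\delta\le1/e$. A $\rho$-zCDP mechanism is $(\epsilon_p,\delta)$-DP when
\begin{equation}\label{eq:rho}
\rho=\epsilon_p^2/(9\log(1/\delta)).
\end{equation}
The standard facts that we use are collected in \textbf{Appendix}~\ref{app:prelim}.

\subsection{Differential Privacy in Federated Learning}
In the \emph{central} model, the guarantee covers the models that the server publishes. In the \emph{local} model, it covers the entire transcript of the protocol. There, each message is drawn from a distribution that depends only on the earlier transcript and, if the sender is a client, on that client's loss. A client may speak any finite number of times. Table~\ref{tab:models} assigns to each setting a noise level $s$ and an exponent $\nu$.

\begin{table}[h]
\centering
\caption{The three privacy settings.}\label{tab:models}
\begin{tabular}{lcc}
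\toprule
Setting & $s$ & $\nu$\\
\midrule
Local $\rho$-zCDP & $\sqrt{D/(\rho N)}$ & 2\\
Central $\rho$-zCDP & $\sqrt{D/(\rho N^2)}$ & 2\\
Central pure $\epsilon_p$-DP & $D/(\epsilon_pN)$ & 1\\
\bottomrule
\end{tabular}
\end{table}

The privacy accounting of \cite[Lemma 4.4]{fedceo} is that of a noisy sum over a hidden random cohort of $K$ clients, so we compare with \eqref{eq:old} in the central model. A single upload carries only a $1/K$ share of the noise variance. Protecting individual uploads therefore needs the separate accounting of the local model.

\subsection{Lipschitz Extensions}
For $u\in\W$, let $\partial_\W f(u)$ be the set of $g$ such that $f(v)\ge f(u)+\langle g,v-u\rangle$ for all $v\in\W$. This set is the sum of $\partial f(u)$ and the normal cone of $\W$ at $u$. We call $u$ \emph{$\lambda$-stationary} if $\partial_\W f(u)$ contains a vector of norm at most $\lambda$.

For a threshold $C>0$, define
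\[
\tilde f_k(x)=\min_{v\in\W}\big\{f_k(v)+C\|x-v\|\big\},\qquad \tilde f=\frac1N\sum_k\tilde f_k .
\]
Each $\tilde f_k$ is convex and $C$-Lipschitz, and $\tilde f_k\le f_k$ on $\W$. If the minimum is attained at some $v\ne x$, then the gradient of $\tilde f_k$ at $x$ is the normalized local update $C(x-v)/\|x-v\|$. If it is attained at $x$, then every element of $\partial_\W f_k(x)$ of norm at most $C$ is a subgradient.

\section{Main Algorithm}
\subsection{FedZoom}
Algorithm~\ref{alg:main} keeps a model $w$ and a radius $r$, and runs in stages. Each stage has a \emph{level} $\lambda$, which is the size of the global gradients it is meant to detect. Let $K$ be the cohort size and $\sigma$ the noise multiplier. Put $a=2^{-43}$ and $V=1+D\sigma^2/K^2$. A stage uses the parameters
\begin{equation}\label{eq:params}
\beta=\Big(\frac{a\lambda}{\zeta+7B\lambda}\Big)^{\gamma},\qquad C=\frac{a\lambda}{\beta},\qquad n=\Big\lceil\frac V{\beta^2}\Big\rceil,\qquad \eta=\frac r{2C\sqrt{Vn}} .
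\end{equation}
It approximately minimizes
\[
F(v)=\tilde f(v)+\tfrac34\lambda\|v-w\|\qquad\text{over}\qquad\Omega=\{v\in\W:\|v-w\|\le r\}.
\]

\begin{algorithm}[t]
\caption{FedZoom}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} target level $\lambda_0\in(0,L)$, cohort size $K$, noise multiplier $\sigma$.
\end{algorithmic}
\begin{algorithmic}[1]
\STATE Set $J=\lceil\log_2(L/\lambda_0)\rceil$, $\lambda_j=2^{|j|}\lambda_0$ and $w=0$
\STATE Set $(j_0,r)=(-J,\lambda_{-J}/\mu)$ if $\mu R>\lambda_0$, and $(j_0,r)=(0,R)$ otherwise
\FOR{$j=j_0$ \textbf{to} $J-1$}
\STATE $x=\textbf{Stage}(w,r,\lambda_j)$
\IF{$\|x-w\|\le r/2$}
\STATE $(w,r)\leftarrow(x,r/16)$ \hfill(zoom in)
\ELSE
\STATE $(w,r)\leftarrow(w,16r)$ \hfill(zoom out)
\ENDIF
\STATE If $j<0$, set $r\leftarrow r+\lambda_j/\mu$
\ENDFOR
\STATE return $\hat w=w$
\end{algorithmic}
\begin{algorithmic}
\STATE
\STATE $\textbf{Stage}(w,r,\lambda)$, with the parameters \eqref{eq:params} and $x_1=w$
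\end{algorithmic}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $n$}
\STATE Draw a uniformly random set $S_t$ of $K$ clients
\STATE Each $k\in S_t$ computes $y_k\in\partial\tilde f_k(x_t)$ and uploads $y_k+\mathcal N(0,I\sigma^2C^2/K)$
\STATE Let $\hat y_t$ be the average upload, and $e_t=(x_t-w)/\|x_t-w\|$ (or $0$ if $x_t=w$)
\STATE Let $x_{t+1}$ be the projection of $x_t-\eta(\hat y_t+\frac34\lambda e_t)$ onto $\Omega$
\ENDFOR
\STATE return $\frac1n\sum_{t=1}^nx_t$
\end{algorithmic}
\end{algorithm}

The local problems need not be solved exactly. It suffices that $\|y_k\|\le C$ and that
\begin{equation}\label{eq:inexact}
\tilde f_k(v)\ge\tilde f_k(x_t)+\langle y_k,v-x_t\rangle-a\lambda r\qquad\text{for all }v\in\Omega .
\end{equation}
For pure privacy we use the exponential mechanism \cite{mt,bst}. In this \emph{pure variant}, $\textbf{Stage}$ returns a sample from the density on $\Omega$ proportional to $\exp(-DF(v)/(a\lambda r))$.

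\subsection{Analysis}
Assumptions~\ref{as:f} and~\ref{as:B} are in force in this subsection. The extension may change every local loss by a large amount. The next theorem shows that their average still respects every supporting plane of $f$ that has small slope.

\begin{theorem}[Comparison]\label{thm:compare}
Let $C$ be as in \eqref{eq:params}. Let $u\in\W$ and $g\in\partial_\W f(u)$ with $\|g\|\le\lambda$. Then for all $x,v\in\W$,
\[
\tilde f(x)-\tilde f(v)\ge f(u)+\langle g,x-u\rangle-f(v)-2a\lambda\|x-v\| .
\]
\end{theorem}
\begin{proof}See \textbf{Appendix}~\ref{app:compare}.\end{proof}

We measure progress against a reference point $u$, which appears only in the analysis, through the potential
\[
P(w,r,u)=r+A\,\frac{\|w-u\|^2}{r},\qquad A=2^{18}.
\]
The first term penalizes a large radius. The second penalizes a radius that is too small to reach $u$. Thus a correct decision to zoom out also counts as progress.

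\begin{proposition}[Contraction]\label{prop:stage}
Fix $w\in\W$, $r>0$ and a $(\lambda/2)$-stationary point $u$. Let $(w^+,r^+)$ result from one stage at level $\lambda$, in either variant, followed by the zoom step. There is a random $\lambda$-stationary point $u^+$ such that
\[
f(u^+)\le f(u)+\lambda P(w,r,u)\quad\text{always},\qquad\text{and}\qquad\E P(w^+,r^+,u^+)\le\tfrac14P(w,r,u).
\]
\end{proposition}
\begin{proof}See \textbf{Appendix}~\ref{app:stage}.\end{proof}

For $j\ge0$ the level doubles at every stage, so $u^+$ can serve as the next reference point. The expected potential falls by a factor of four, so the increases in $f(u)$ form a convergent series. The stages with $j<0$ exploit quadratic growth when it is available.

\textbf{FedCEO vs.\ FedZoom}: FedCEO keeps the threshold $C$ and the step size fixed, and denoises the uploads afterwards. Its bound retains a term proportional to $C\sigma$. In FedZoom the noise that enters the model is proportional to the current radius, which shrinks geometrically in expectation.

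\subsection{On the Scalability}
In each round, a sampled client solves one convex proximal problem and uploads one vector. The server uses only the sum of the uploads, so secure aggregation applies, and then projects onto an intersection of two balls. Take $\zeta=0$, $q=2$, $K=N$ and $\sigma=N/\sqrt D$. By Theorem~\ref{thm:utility} below, utility loss $\alpha\le LR/2$ then needs $O(B^4\log(LR/\alpha))$ rounds, in every dimension.

\section{Utility-Privacy Trade-off Analysis}
We bound utility and privacy separately, combine the two bounds, and then prove that the result is optimal. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

\subsection{Utility Analysis}
\begin{definition}
The utility loss of an output $\hat w$ is $\epsilon_u=\E f(\hat w)-f^*$.
\end{definition}
Let $\Psi(\lambda)=\min\{\lambda R,\lambda^2/\mu\}$, which is $\lambda R$ when $\mu=0$. Let $\beta_j$ be the value of $\beta$ in stage $j$, and put $\Sigma_\nu=\sum_{j=j_0}^{J-1}\beta_j^{-\nu}$.

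\begin{theorem}[Utility Analysis of FedZoom]\label{thm:utility}
Under Assumptions~\ref{as:f} and~\ref{as:B}, for all $K$ and $\sigma$, Algorithm~\ref{alg:main} and its pure variant satisfy
\[
\epsilon_u\le2^{24}\,\Psi(\lambda_0).
\]
Algorithm~\ref{alg:main} uses $T\le2V\Sigma_2$ rounds, and for $\nu\in\{1,2\}$,
\begin{equation}\label{eq:Sigma}
\Sigma_\nu\le c_0\Big[(\zeta/\lambda_0)^{\gamma\nu}+B^{\gamma\nu}\lceil\log_2(L/\lambda_0)\rceil\Big].
\end{equation}
\end{theorem}
\begin{proof}See \textbf{Appendix}~\ref{app:utility}.\end{proof}

\subsection{Privacy Analysis}
\begin{theorem}[Privacy Analysis of FedZoom]\label{thm:privacy}
Fix a setting of Table~\ref{tab:models} and suppose that $800\,s^\nu\Sigma_\nu\le1$. The following hold for arbitrary convex losses.
\begin{enumerate}
\item[(i)] In either zCDP setting, Algorithm~\ref{alg:main} with $K=N$ and $\sigma=N/\sqrt D$ is $\rho$-zCDP in the corresponding model.
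\item[(ii)] In either zCDP setting, let $\rho$ be given by \eqref{eq:rho} and let $\alpha=1+3\log(1/\delta)/\epsilon_p$. For every $K$, Algorithm~\ref{alg:main} with $\sigma^2=\max\{K^2/D,\,2K\alpha^2\}$ is $(\epsilon_p,\delta)$-DP in the corresponding model. In the central model the cohorts are kept hidden.
\item[(iii)] In the pure setting, the pure variant is $\epsilon_p$-DP.
\end{enumerate}
\end{theorem}
\begin{proof}See \textbf{Appendix}~\ref{app:privacy}.\end{proof}

\subsection{Improvement of the Utility-Privacy Trade-off}\label{sec:tradeoff}
A smaller $\lambda_0$ improves utility and increases the privacy cost $\Sigma_\nu$. When $\zeta=0$, this cost grows only logarithmically in $1/\lambda_0$. This gives our main result.

\begin{corollary}[Trade-off of FedZoom]\label{cor:main}
Each privacy guarantee of Theorem~\ref{thm:privacy} can be met so that, under Assumptions~\ref{as:f} and~\ref{as:B},
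\begin{equation}\label{eq:main}
\epsilon_u\le c_1\,\Psi\big(\min\{L,\zeta s^{1/\gamma}\}\big)+c_1LR\,\exp\Big(-\frac{c_2}{(B^\gamma s)^{\nu}}\Big).
\end{equation}
\end{corollary}
\begin{proof}See \textbf{Appendix}~\ref{app:main}.\end{proof}

\textbf{Summary}: We record three special cases, with $\rho$ as in \eqref{eq:rho}.
\begin{itemize}
\item \emph{The hypotheses of FedCEO.} Here $\zeta=0$ and $\gamma=2$, and \eqref{eq:main} becomes \eqref{eq:new}. In terms of the central noise level $s$, the bound $O(\sqrt T\,s)$ of \eqref{eq:old} improves to $O(\exp(-c_2/(B^4s^2)))$.
\item \emph{Clients without a common minimizer.} For $\zeta,\mu>0$ and $q=2$, the central bound is
\[
\epsilon_u\cdot\epsilon_p\le\frac{3c_1\zeta^2}{\mu}\cdot\frac{\sqrt{D\log(1/\delta)}}{N}+c_1LR\,e^{-c_2/(B^4s^2)} .
\]
A trade-off of the form \eqref{eq:old} thus appears only through $\zeta$. Its coefficient does not depend on $L$, $B$ or $T$.
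\item \emph{Smooth interpolation.} Let the $f_k$ be $H$-smooth with a common minimizer, and let $\mu>0$. Then $\|\nabla f_k(w)\|\le H\dist(w,\W^*)\le(2H/\mu)\|\nabla f(w)\|$. So Assumption~\ref{as:B} holds with $\zeta=0$, $q=\infty$ and $B=2H/\mu$. The exponent $\widetilde\Theta(1/(Bs))$ of \cite{acc} becomes $c_2/(Bs)^2$ under $(\epsilon_p,\delta)$-DP and $c_2/(Bs)$ under pure DP. No polynomial term remains.
\end{itemize}

\subsection{Optimality}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $L\ge3\mu R$ and fix a setting of Table~\ref{tab:models}. For every protocol that is private in this setting, there are losses satisfying Assumptions~\ref{as:f} and~\ref{as:B} on which
\[
\epsilon_u\ge c_3\,\Psi\big(\min\{L,\zeta s^{1/\gamma}\}\big)+c_3LR\,\exp\Big(-\frac{c_4}{(B^\gamma s)^{\nu}}\Big).
\]
\end{theorem}
\begin{proof}See \textbf{Appendix}~\ref{app:lower}.\end{proof}

In the hard instances every loss is quadratic and $f$ has condition number one. Hence good conditioning of $f$ cannot improve the exponent.

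Concentrated privacy is the guarantee obtained by composing Gaussian mechanisms. The lower bound does not extend to all central $(\epsilon_p,\delta)$-DP mechanisms, for which there is a threshold instead.

\begin{proposition}[Zero Utility Loss]\label{prop:zero}
Let $\zeta=0$, $\delta>0$ and $m=\lceil N/B^\gamma\rceil$. If $m\ge5+4\lceil\epsilon_p^{-1}\log(1/\delta)\rceil$, then some central $(\epsilon_p,\delta)$-DP mechanism has $\epsilon_u=0$ on all losses satisfying Assumptions~\ref{as:f} and~\ref{as:B}. Conversely, if $L\ge3\mu R$ and such a mechanism exists, then $m\ge\epsilon_p^{-1}\log(1+\epsilon_p/\delta)$.
\end{proposition}
\begin{proof}See \textbf{Appendix}~\ref{app:zero}.\end{proof}

\section{Conclusion}
We determined the utility-privacy trade-off of convex federated learning under bounded dissimilarity in three privacy settings. It consists of a polynomial term governed by $\zeta$ and an exponential term governed by $B$. Only the exponential term is present under the hypotheses of FedCEO.

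The results are theoretical. Our absolute constants are very large, and we report no experiments. The algorithm needs valid values of $L,R,\zeta,B,q$ and $\mu$. We leave open adaptation to unknown parameters, the optimal number of rounds, and an efficient version of Proposition~\ref{prop:zero}.

\appendix
\section{More on Preliminaries}\label{app:prelim}
We use the following published facts. The first four are in \cite{bs,mironov}.
\begin{enumerate}
\item[(F1)] $\mathrm D_\alpha(\mathcal N(y,\tau^2I)\|\mathcal N(y',\tau^2I))=\alpha\|y-y'\|^2/(2\tau^2)$.
\item[(F2)] Uniform bounds on $\mathrm D_\alpha$ add under adaptive composition. They are preserved by post-processing and by mixing over data-independent randomness.
\item[(F3)] If $\mathrm D_\alpha\le\alpha\rho$ on all adjacent inputs for one $\alpha>1$, then the mechanism is $(\alpha\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. For $\rho$ as in \eqref{eq:rho} and $\alpha=1+3\log(1/\delta)/\epsilon_p$, the first parameter is $\rho+2\epsilon_p/3\le\epsilon_p$.
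\item[(F4)] For inputs that differ in $m$ clients, the Kullback--Leibler divergence between the outputs is at most $m^2\rho$ under $\rho$-zCDP, and at most $m\epsilon_p$ under pure $\epsilon_p$-DP.
\item[(F5)] (Subsampling \cite{bdrs}.) Let $p=K/N\le0.1$, $\rho_1\le0.1$ and $\log(1/p)\ge3\rho_1(2+\log_2(1/\rho_1))$. Run a $\rho_1$-zCDP mechanism on a uniformly random set of $K$ clients. The result satisfies $\mathrm D_\alpha\le13\alpha p^2\rho_1$ on adjacent inputs for $1<\alpha<\log(1/p)/(4\rho_1)$.
\end{enumerate}

\section{Proofs of Main Theory}
\subsection{Proof of Theorem~\ref{thm:compare} (Comparison)}\label{app:compare}
We first carry Assumption~\ref{as:B} over to $\partial_\W f$. Write $g=\bar g+z$, where $\bar g\in\partial f(u)$ and $z$ is normal to $\W$ at $u$. If $z\ne0$, then $\|u\|=2R$ and $z$ is a positive multiple of $u$. Hence $\langle z,u-w^*\rangle\ge R\|z\|$ in all cases. Since $\langle\bar g,u-w^*\rangle\ge0$,
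\[
R\|z\|\le\langle g,u-w^*\rangle\le3R\lambda .
\]
So $\|z\|\le3\lambda$ and $\|\bar g\|\le4\lambda$. Apply Assumption~\ref{as:B} to $\bar g$, and add $z$ to each of the resulting vectors. This gives $g_k\in\partial_\W f_k(u)$ with average $g$ and
\[
\|(g_k)\|_q\le\zeta+4B\lambda+3\lambda\le G:=\zeta+7B\lambda .
\]
By \eqref{eq:params}, $a\lambda=G\beta^{1/\gamma}$, so $C=G\beta^{-1/q}\ge G\ge\lambda$. For $q<\infty$ it follows that
\begin{equation}\label{eq:tail}
\frac1N\sum_{k:\|g_k\|>C}\|g_k\|\le\frac{G^q}{C^{q-1}}=C\beta=a\lambda .
\end{equation}
For $q=\infty$ we have $C=G$, and the sum is empty.

Let $\ell_k=f_k(u)+\langle g_k,x-u\rangle-f_k(v)$. Suppose first that $\|g_k\|\le C$. Every $v'\in\W$ satisfies
\[
f_k(v')+C\|x-v'\|\ge f_k(u)+\langle g_k,v'-u\rangle+\langle g_k,x-v'\rangle=f_k(u)+\langle g_k,x-u\rangle .
\]
Together with $\tilde f_k(v)\le f_k(v)$, this gives $\tilde f_k(x)-\tilde f_k(v)\ge\ell_k$.

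Suppose next that $\|g_k\|>C$. The subgradient inequality gives $\ell_k\le\langle g_k,x-v\rangle\le\|g_k\|\|x-v\|$. Therefore
\[
\tilde f_k(x)-\tilde f_k(v)\ge-C\|x-v\|\ge\ell_k-2\|g_k\|\|x-v\| .
\]
Average over $k$ and apply \eqref{eq:tail}.\qed

\subsection{Proof of Proposition~\ref{prop:stage} (Contraction)}\label{app:stage}
\begin{lemma}\label{lem:solver}
In both variants, the output $x$ of a stage satisfies $\E F(x)-\min_\Omega F\le3a\lambda r$.
\end{lemma}
\begin{proof}
Let $v^*$ minimize $F$ on $\Omega$, and let $z_t=\hat y_t+\frac34\lambda e_t$. Given the past, $\hat y_t$ has mean $\frac1N\sum_ky_k$ and second moment at most $VC^2$. Since $\lambda\le C$, we have $\E\|z_t\|^2\le4VC^2$. By \eqref{eq:inexact},
\[
\E F(x_t)-F(v^*)\le\E\langle z_t,x_t-v^*\rangle+a\lambda r .
\]
Projection is nonexpansive, so $2\eta\langle z_t,x_t-v^*\rangle\le\|x_t-v^*\|^2-\|x_{t+1}-v^*\|^2+\eta^2\|z_t\|^2$. Summing over $t$ and using convexity,
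\[
\E F(x)-F(v^*)\le\frac{r^2}{2\eta n}+2\eta VC^2+a\lambda r=2rC\sqrt{V/n}+a\lambda r\le3a\lambda r .
\]

For the pure variant we recall the proof of a standard bound (see \cite{dkl}). Put $\kappa=D/(a\lambda r)$ and $Z(t)=\int_\Omega e^{-t\kappa(F(v)-F(v^*))}dv$. For $t\ge1$, the map $v\mapsto v^*+(v-v^*)/t$ sends $\Omega$ into itself and divides $F-F(v^*)$ by at least $t$. Hence $Z(t)\ge t^{-D}Z(1)$. Differentiating at $t=1$ gives $\E F(x)-F(v^*)\le D/\kappa=a\lambda r$.
\end{proof}

Put $b=2^{-16}$, $\Delta=\|w-u\|$, $P=P(w,r,u)$ and $P^+=P(w^+,r^+,u^+)$. Since $\Delta\le r/2+\Delta^2/(2r)$, we have
\begin{equation}\label{eq:DP}
r/2+\Delta\le P .
\end{equation}
Call the stage \emph{successful} if $F(x)\le\min_\Omega F+b\lambda r$. By Lemma~\ref{lem:solver} and Markov's inequality, it fails with probability at most $3a/b\le2^{-25}$.

\textbf{Case 1: success and zoom out.} Take $u^+=u$. We claim that $\Delta>r/32$. Suppose not, so that $u\in\Omega$. Apply Theorem~\ref{thm:compare} with $v=u$ and $\|g\|\le\lambda/2$ to get
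\[
\tilde f(x)-\tilde f(u)\ge-(\tfrac12+2a)\lambda\|x-u\|\ge-\tfrac58\lambda(\|x-w\|+\Delta).
\]
Since $\|x-w\|>r/2$,
\[
F(x)-F(u)\ge\tfrac18\lambda(\|x-w\|-11\Delta)>\tfrac5{256}\lambda r>b\lambda r .
\]
This contradicts success and proves the claim. It follows that $16r<2^{14}\Delta^2/r=A\Delta^2/(16r)$, and so
\[
P^+=16r+\frac{A\Delta^2}{16r}\le\frac{A\Delta^2}{8r}\le\frac P8 .
\]

\textbf{Case 2: success and zoom in.} Let $v\in\W$ and $t=r/(r+2\|x-v\|)$. The point $x+t(v-x)$ lies in $\W$ and within $r/2$ of $x$, so it lies in $\Omega$. By success and convexity, $F(x)-b\lambda r\le(1-t)F(x)+tF(v)$. Thus $F(x)-F(v)\le b\lambda(r+2\|x-v\|)$, and
\begin{equation}\label{eq:flat}
\tilde f(x)-\tilde f(v)\le b\lambda r+(\tfrac34+2b)\lambda\|x-v\| .
\end{equation}
Let $u^+$ be the least-norm minimizer of $f(\cdot)+\lambda\|\cdot-x\|$ on $\W$. Its optimality condition gives $g\in\partial_\W f(u^+)$ with $\|g\|\le\lambda$ and $\langle g,x-u^+\rangle=\lambda\|x-u^+\|$. In particular, $u^+$ is $\lambda$-stationary. Theorem~\ref{thm:compare} at $(u^+,g)$ and \eqref{eq:flat} give
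\[
f(u^+)+\lambda\|x-u^+\|-f(v)\le b\lambda r+\tfrac78\lambda\|x-v\|\qquad\text{for all }v\in\W .
\]
Taking $v=u$ and using \eqref{eq:DP},
\[
f(u^+)-f(u)\le b\lambda r+\tfrac78\lambda(r/2+\Delta)\le\lambda(r/2+\Delta)\le\lambda P .
\]
Taking $v=u^+$ gives $\|x-u^+\|\le8br=2^{-13}r$. Hence
\[
P^+\le\frac r{16}+16A\cdot2^{-26}r=\frac r8\le\frac P8 .
\]

\textbf{Case 3: failure.} Take $u^+=u$. Zooming out gives $P^+\le16P$. Zooming in gives $\|x-u\|^2\le2\Delta^2+r^2/2$, and so
\[
P^+\le\frac r{16}+8Ar+\frac{32A\Delta^2}r\le2^{22}P .
\]

In Cases 1 and 3, the point $u^+=u$ is $\lambda$-stationary and the bound on $f(u^+)$ is trivial. Finally, $\E P^+\le P/8+2^{-25}\cdot2^{22}P=P/4$.\qed

\subsection{Proof of Theorem~\ref{thm:utility} (Utility Analysis)}\label{app:utility}
Let $(w_j,r_j)$ be the state before stage $j$, so that $\hat w=w_J$. For $j\le0$, let $u_j$ be the point of $\W^*$ nearest to $w_j$. This point is $0$-stationary. For $j\ge0$, let $u_{j+1}$ be the point $u^+$ that Proposition~\ref{prop:stage} gives for $u=u_j$. It is $\lambda_j$-stationary, and $\lambda_j=\lambda_{j+1}/2$. So the proposition applies at every stage, conditionally on the past. Write $P_j=P(w_j,r_j,u_j)$.

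\textbf{The stages $j<0$.} We show that
\begin{equation}\label{eq:P0}
\lambda_0\,\E P_0\le20A\,\Psi(\lambda_0).
\end{equation}
If $\mu R\le\lambda_0$, there are no such stages. Then $P_0\le(1+A)R$ and $\Psi(\lambda_0)=\lambda_0R$, so \eqref{eq:P0} holds.

Suppose that $\mu R>\lambda_0$. Quadratic growth and the Lipschitz bound give $\dist(0,\W^*)\le2L/\mu\le2\lambda_{-J}/\mu$. Hence $P_{-J}\le5A\lambda_{-J}/\mu$. For $j<0$, let $(w^+,r^+,u^+)$ be as in Proposition~\ref{prop:stage}. Since $u^+$ is $\lambda_j$-stationary,
\[
\tfrac\mu2\dist(u^+,\W^*)^2\le f(u^+)-f^*\le\lambda_j\dist(u^+,\W^*),
\]
so $\dist(u^+,\W^*)\le2\lambda_j/\mu$. We have $w_{j+1}=w^+$ and $r_{j+1}=r^++\lambda_j/\mu$. By the Cauchy--Schwarz inequality,
\[
P_{j+1}\le r^++\frac{\lambda_j}\mu+A\,\frac{(\|w^+-u^+\|+2\lambda_j/\mu)^2}{r^++\lambda_j/\mu}\le P(w^+,r^+,u^+)+\frac{5A\lambda_j}\mu .
\]
Thus $\E P_{j+1}\le\frac14\E P_j+5A\lambda_j/\mu$. Because $\lambda_j=2\lambda_{j+1}$, induction gives $\E P_j\le20A\lambda_j/\mu$ for all $j\le0$. This proves \eqref{eq:P0}.

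\textbf{The stages $j\ge0$.} Proposition~\ref{prop:stage} gives $\E P_j\le4^{-j}\E P_0$ and
\[
\E f(u_J)-f^*\le\sum_{j=0}^{J-1}2^j\lambda_0\,\E P_j\le2\lambda_0\,\E P_0 .
\]
By \eqref{eq:DP} and $L\le2^J\lambda_0$, we also have $\E[f(w_J)-f(u_J)]\le L\,\E P_J\le\lambda_0\,\E P_0$. Hence $\epsilon_u\le3\lambda_0\E P_0\le60A\,\Psi(\lambda_0)\le2^{24}\Psi(\lambda_0)$.

\textbf{The cost.} Stage $j$ has at most $2V\beta_j^{-2}$ rounds, so $T\le2V\Sigma_2$. Since $1\le\gamma\nu\le4$,
\[
\beta_j^{-\nu}=a^{-\gamma\nu}\Big(\frac\zeta{\lambda_j}+7B\Big)^{\gamma\nu}\le8a^{-4}\Big[2^{-|j|}\Big(\frac\zeta{\lambda_0}\Big)^{\gamma\nu}+7^4B^{\gamma\nu}\Big].
\]
Summing over at most $2J$ stages gives \eqref{eq:Sigma} with $c_0=16\cdot7^4a^{-4}$.\qed

\subsection{Proof of Theorem~\ref{thm:privacy} (Privacy Analysis)}\label{app:privacy}
The thresholds and stage lengths are fixed in advance. All iterates, radii and zoom decisions are functions of the earlier noisy averages. Given these, changing client $k$ moves only $y_k$, and by at most $2C$. By (F1), the sum of the uploads in a round is $(2/\sigma^2)$-zCDP, and the list of the uploads is $(2K/\sigma^2)$-zCDP.

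(i) Here $V=2$ and $T\le4\Sigma_2$. By (F2), the total cost is at most $8D\Sigma_2/N^2$ in the central model and $8D\Sigma_2/N$ in the local model. In each case this equals $8s^2\Sigma_2\,\rho\le\rho$.

(ii) Let $p=K/N$. Here $V\le2D\sigma^2/K^2$, so $T\le4D\sigma^2\Sigma_2/K^2$. Also $\alpha\ge4$ and $\sigma^2\ge2\alpha^2\ge32$.

In the central model, each round has $\mathrm D_\alpha\le200\alpha p^2/\sigma^2$. For $p>0.1$ this follows from the bound $2\alpha/\sigma^2$. For $p\le0.1$ it follows from (F5) with $\rho_1=2/\sigma^2\le1/16$. The hypotheses of (F5) hold because $3\rho_1(2+\log_2(1/\rho_1))\le9/8<\log10$ and $\log(1/p)/(4\rho_1)>\sigma^2/4>\alpha$. The total is at most $800\alpha D\Sigma_2/N^2=800s^2\Sigma_2\,\alpha\rho$.

In the local model the cohort is public, and it contains the changed client with probability $p$. Since $2K\alpha(\alpha-1)/\sigma^2\le1$, each round satisfies
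\[
e^{(\alpha-1)\mathrm D_\alpha}\le1-p+p\,e^{2K\alpha(\alpha-1)/\sigma^2}\le1+4pK\alpha(\alpha-1)/\sigma^2 .
\]
So each round has $\mathrm D_\alpha\le4\alpha pK/\sigma^2$, and the total is at most $16\alpha D\Sigma_2/N=16s^2\Sigma_2\,\alpha\rho$. In both models the total is at most $\alpha\rho$, and (F3) applies.

(iii) Changing one client changes $F$ by a $(2C/N)$-Lipschitz function. On $\Omega$, this function stays within $2Cr/N$ of its value at $w$. The normalized sampling density therefore changes by a factor of at most
\[
\exp\Big(\frac{D}{a\lambda r}\cdot\frac{4Cr}N\Big)=\exp\Big(\frac{4D}{N\beta}\Big).
\]
By composition, the total cost is $4D\Sigma_1/N=4s\Sigma_1\,\epsilon_p\le\epsilon_p$.\qed

\subsection{Proof of Corollary~\ref{cor:main} (Trade-off)}\label{app:main}
Put $c_5=1600c_0$, and define
\[
J_*=\Big\lfloor\frac1{c_5(B^\gamma s)^\nu}\Big\rfloor,\qquad\lambda_0=\max\big\{\zeta(c_5s^\nu)^{1/(\gamma\nu)},\ 2^{-J_*}L\big\}.
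\]
If $\lambda_0\ge L$, output $0$ without reading the data. Its loss is at most $L\dist(0,\W^*)\le2\Psi(L)$. Otherwise run FedZoom with this $\lambda_0$. Then $J\le J_*$, and \eqref{eq:Sigma} gives $800s^\nu\Sigma_\nu\le800c_0\cdot2/c_5=1$. So Theorem~\ref{thm:privacy} applies.

In both cases $\epsilon_u\le2^{24}\Psi(\min\{L,\lambda_0\})$. The function $\Psi$ is increasing, $\Psi(\lambda)\le\lambda R$, and $\Psi(t\lambda)\le t^2\Psi(\lambda)$ for $t\ge1$. Hence
\[
\Psi(\min\{L,\lambda_0\})\le c_5^2\,\Psi\big(\min\{L,\zeta s^{1/\gamma}\}\big)+2^{-J_*}LR .
\]
Since $J_*\ge c_5^{-1}(B^\gamma s)^{-\nu}-1$, this gives \eqref{eq:main} with $c_2=(\log2)/c_5$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}
Let $1\le m\le N$, $p=m/N$ and $0<r\le R$. Draw $\theta$ uniformly from the cube $[-r/\sqrt D,r/\sqrt D]^D$, so that $\|\theta\|\le r$. Fix disjoint blocks $I_1,\dots,I_m$ of clients, each of size $\ell=\lfloor N/m\rfloor\ge N/(2m)$. Independently of $\theta$, form a set $U$ by choosing one client uniformly and independently from each block. The clients in $U$ hold a convex loss $\phi_\theta$. All others hold a fixed convex loss $\phi$.

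\begin{lemma}\label{lem:info}
In each setting of Table~\ref{tab:models}, the output $\hat w$ of every private protocol satisfies
\[
\E\|\hat w-\theta\|^2\ge\tfrac15r^2\exp\big(-28(p/s)^\nu\big).
\]
\end{lemma}
\begin{proof}
Consider the output in the central model, and the transcript (including the output) in the local model. Let $Q$ be its law when every client holds $\phi$, and let $\bar Q_\theta$ be its law given $\theta$. We claim that
\begin{equation}\label{eq:KL}
\KL(\bar Q_\theta\|Q)\le14D(p/s)^\nu .
\end{equation}
In the central settings, (F4) and convexity bound the left side by $m^2\rho$ or by $m\epsilon_p$. Each of these equals $D(p/s)^\nu$.

In the local setting, fix $\theta$. For any set $Y$ of clients, let $Q_Y$ be the law of the transcript when exactly the clients in $Y$ hold $\phi_\theta$. By privacy, these laws are mutually absolutely continuous. Let $\Lambda_k$ be the product of the likelihood ratios, under $\phi_\theta$ against $\phi$, of all messages sent by client $k$. Each message depends on no loss other than that of its sender, so $dQ_Y/dQ=\prod_{k\in Y}\Lambda_k$. For distinct $k,k'\notin Y$, it follows that
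\begin{equation}\label{eq:orth}
\E_{Q_Y}\Lambda_k=\E_{Q_Y}[\Lambda_k\Lambda_{k'}]=1,\qquad\E_{Q_Y}\Lambda_k^2=e^{\mathrm D_2(Q_{Y\cup\{k\}}\|Q_Y)}\le e^{2\rho}\le1+7\rho .
\end{equation}
Put $\xi_i=\frac1\ell\sum_{k\in I_i}(\Lambda_k-1)$. Averaging over $U$ gives $d\bar Q_\theta/dQ=\prod_i(1+\xi_i)$. Using $\log(1+\xi)\le\xi$,
\[
\KL(\bar Q_\theta\|Q)\le\sum_{i=1}^m\E_{\bar Q_\theta}\xi_i=\sum_{i=1}^m\E_U\,\E_{Q_{U\setminus I_i}}\big[(1+\xi_i)\xi_i\big].
\]
By \eqref{eq:orth}, under $Q_{U\setminus I_i}$ the variable $\xi_i$ is an average of $\ell$ centered, uncorrelated terms, each of variance at most $7\rho$. The sum is therefore at most $7\rho m/\ell\le14\rho Np^2=14D(p/s)^2$. This proves \eqref{eq:KL}.

The law $Q$ does not depend on $\theta$, so the mutual information $\mathrm I(\theta;\hat w)$ is at most $14D(p/s)^\nu$. The differential entropy of $\theta$ is $D\log(2r/\sqrt D)$. The Gaussian maximizes entropy for a given second moment, and hence
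\[
\frac D2\log\Big(\frac{2\pi e}D\,\E\|\hat w-\theta\|^2\Big)\ge D\log\frac{2r}{\sqrt D}-\mathrm I(\theta;\hat w).
\]
Rearranging and using $2/(\pi e)>1/5$ completes the proof.
\end{proof}

We use two families of instances. In both, $f(w)-f^*=\frac{\bar\mu}2\|w-\theta\|^2$ with $\mu\le\bar\mu\le L/(3R)$, so Assumption~\ref{as:f} holds. By Lemma~\ref{lem:info}, some choice of $\theta$ and $U$ has
\begin{equation}\label{eq:lb}
\epsilon_u\ge\tfrac1{10}\bar\mu r^2\exp\big(-28(p/s)^\nu\big).
\end{equation}
Note that $s\ge1/N$ in all three settings.

\textbf{The exponential term.} Take $m=\lceil N/B^\gamma\rceil$, $r=R$, $\bar\mu=L/(3R)$, and
\begin{equation}\label{eq:inst}
\phi_\theta(w)=\frac{\bar\mu}{2p}\|w-\theta\|^2,\qquad\phi=0 .
\end{equation}
Then $\|(\nabla f_k)\|_q=p^{-1/\gamma}\|\nabla f\|\le B\|\nabla f\|$, so Assumption~\ref{as:B} holds. Since $p\le B^{-\gamma}+s$, we have $(p/s)^\nu\le2+2(B^\gamma s)^{-\nu}$. By \eqref{eq:lb},
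\[
\epsilon_u\ge\frac{e^{-56}}{30}\,LR\,\exp\big(-56(B^\gamma s)^{-\nu}\big).
\]
If $s>1$, this is at least a constant multiple of $LR\ge\Psi(L)$, and the theorem follows. The theorem also follows if $\zeta=0$.

\textbf{The term in $\zeta$.} Let $s\le1$ and $\zeta>0$. Take $m=\lceil sN\rceil$, so that $s\le p\le2s$. Put
\[
\lambda=\tfrac13\min\{L,\zeta s^{1/\gamma}\},\qquad\bar\mu=\max\{\lambda/R,\mu\},\qquad r=\lambda/\bar\mu,
\]
\[
\phi_\theta(w)=\frac{\bar\mu}2\|w-\theta/p\|^2,\qquad\phi(w)=\frac{\bar\mu}2\|w\|^2 .
\]
Then $\nabla f_k-\nabla f=\bar\mu(1-\mathbf 1_{k\in U}/p)\theta$. These differences have $q$-norm at most $\lambda(1+p^{-1/\gamma})\le2\lambda s^{-1/\gamma}\le\zeta$, so Assumption~\ref{as:B} holds. Since $\bar\mu r^2=\Psi(\lambda)\ge\Psi(3\lambda)/9$, inequality \eqref{eq:lb} gives
\[
\epsilon_u\ge\frac{e^{-112}}{90}\,\Psi\big(\min\{L,\zeta s^{1/\gamma}\}\big).
\]
The larger of the two lower bounds is at least half of their sum.\qed

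\subsection{Proof of Proposition~\ref{prop:zero} (Zero Utility Loss)}\label{app:zero}
For any tuple $X$ of convex losses, let $Z_i(X)$ be the set of $w\in\W$ at which $0\notin\partial f_k(w)$ for at most $i$ clients. We first show that
\begin{equation}\label{eq:vote}
Z_0(X)=Z_{m-1}(X)=\W^*\qquad\text{if $X$ satisfies Assumptions~\ref{as:f} and~\ref{as:B}.}
\end{equation}
If $w\in\W^*$, then Assumption~\ref{as:B} with $g=0$ shows that $w\in Z_0(X)$. Now let $w\in\W\setminus\W^*$. Let $g\ne0$ be the least-norm element of $\partial f(w)$, let $(g_k)$ be given by Assumption~\ref{as:B}, and let $U=\{k:0\notin\partial f_k(w)\}$. The vector $\frac1N\sum_{k\in U}g_k$ also belongs to $\partial f(w)$. By H\"older's inequality,
\[
\|g\|\le\frac1N\sum_{k\in U}\|g_k\|\le(|U|/N)^{1/\gamma}B\|g\| .
\]
So $|U|\ge m$, which proves \eqref{eq:vote}.

\textbf{The mechanism.} Put $\tau=1+\lceil\epsilon_p^{-1}\log(1/\delta)\rceil$, so that $4\tau\le m-1$. Let $\theta(X)$ be the least-norm point of $Z_{2\tau}(X)$ if there is exactly one, and $0$ otherwise. Let $t(X)$ be the largest $t\in\{0,\dots,2\tau\}$ such that $\theta$ is constant on the tuples that differ from $X$ in at most $t$ clients. Output $\theta(X)$ with probability $\pi(t(X))$, and output $0$ otherwise, where
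\[
\pi(0)=0,\qquad\pi(2\tau)=1,\qquad\pi(t)=\frac1{1+e^{\epsilon_p(\tau-t)}}\quad\text{for }0<t<2\tau .
\]

Let $X,X'$ be adjacent. If $\theta(X)\ne\theta(X')$, then $t(X)=t(X')=0$ and both outputs are $0$. Otherwise $|t(X)-t(X')|\le1$. Between consecutive interior values of $t$, both $\pi$ and $1-\pi$ change by a factor of at most $e^{\epsilon_p}$. At the ends, $\pi(1)=1-\pi(2\tau-1)\le\delta$. The mechanism is therefore $(\epsilon_p,\delta)$-DP.

Suppose that $X$ satisfies the assumptions and that $X'$ differs from it in at most $2\tau$ clients. Then $Z_0(X)\subseteq Z_{2\tau}(X')\subseteq Z_{4\tau}(X)$, so $Z_{2\tau}(X')=\W^*$ by \eqref{eq:vote}. This set is nonempty, closed and convex, so it has a unique least-norm point. Hence $t(X)=2\tau$, and the output lies in $\W^*$ with probability one.

\textbf{The converse.} Choose $\theta$ with $\|\theta\|\le R$ that is not an atom of the output law on the all-zero losses. Give $m$ clients the loss $\phi_\theta$ of \eqref{eq:inst}, and give the others the zero loss. Since $\epsilon_u=0$, the output on this instance equals $\theta$ almost surely. Applying the privacy inequality $m$ times to this event gives
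\[
1\le\delta\,\frac{e^{m\epsilon_p}-1}{e^{\epsilon_p}-1}.
\]
Therefore $e^{m\epsilon_p}\ge1+\epsilon_p/\delta$.\qed

\end{document}
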